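# The Reward Hypothesis without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov Reward Theorem of Bowling, Martin, Abel and Dabney obtains rewards from preferences that are already assumed to obey expected utility theory. We derive expected utility instead. We classify the complete, transitive and uniformly continuous preferences whose rankings survive a random delay. If some delay improves one outcome and worsens another, such a preference has a Markov reward, so both Independence and Temporal $\gamma$-Indifference become conclusions. This covers every reward $r$ and discount $\gamma$ for which $r$ and $1-\gamma$ are linearly independent. The remaining Markov rewards need Independence only for mixtures with the empty history. Over infinite histories, no side condition is needed.

## 1. Introduction

Sutton's *reward hypothesis* holds that any goal can be understood as maximizing the expected sum of a scalar signal (Sutton, 2004). It makes two commitments: outcomes are summed over time, and they are averaged over chance.

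Abel et al. (2021) showed that some goals have no Markov reward, which raises the question of which goals do. Pitis (2019) and Shakerinava & Ravanbakhsh (2022) approached it by adding temporal axioms to those of von Neumann and Morgenstern (vNM). Bowling et al. (2023) proved that a preference over lotteries of histories has a Markov reward exactly when it satisfies the four vNM axioms and Temporal $\gamma$-Indifference. Shakerinava et al. (2025) then removed Continuity, arriving at lexicographic rewards.

These results explain the sum. They obtain the expectation from the Independence axiom, which has been disputed since Allais (1953) and which constrained objectives and many risk-sensitive objectives violate.

We obtain both commitments from one temporal axiom: a choice between two plans does not change when both face the same chance of being postponed. The axiom adapts the stationarity axiom of Mu et al. (2024) from waiting times to histories. In their setting it admits many preferences that violate Independence. Histories differ from waiting times because they do not commute, and this makes the axiom far more restrictive.

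We prove three results.

- **A Markov Reward Theorem** with the same domain and conclusion as that of Bowling et al., in which linearity in probabilities and the discount function are both derived (Theorem 4.1).
- **A classification** of a strictly larger class of preferences, which identifies the two ways a delay-invariant goal can fail to have a Markov reward (Theorem 4.2).
- **An infinite-horizon theorem**, in which completeness, transitivity, weak continuity and delay invariance characterize expected discounted reward (Theorem 5.1).

On finite histories we use a uniform version of Continuity. Every bounded Markov reward satisfies it, and Section 7 shows that the vNM version would not suffice.

## 2. The Reward Hypothesis

### 2.1 Goals as Preferences

We use the setting of Bowling et al. Let $\mathcal T$ be a countable set of transitions. It may be a finite set of observation-action pairs, or a set of observations made by a designer. Let $\mathcal H$ be the set of finite sequences of transitions, including the empty history $\varepsilon$, and let $|h|$ be the length of $h$.

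A *lottery* is a finitely supported distribution on $\mathcal H$. A goal is a binary relation $\succsim$ on the set $\Delta$ of lotteries, with strict part $\succ$ and indifference $\sim$. A function $V$ *represents* $\succsim$ if $A\succsim B\iff V(A)\ge V(B)$.

We identify a history with its point mass. For lotteries $C$ and $A$, the lottery $C\cdot A$ draws a history from each, independently, and concatenates them. We write
$$\Delta^\circ=\{A\in\Delta: A(\varepsilon)>0\}.$$

### 2.2 Markov Rewards

**Definition 1.** A relation *has a Markov reward* if there are a bounded $r:\mathcal T\to\mathbb R$ and a discount $\gamma:\mathcal T\to[0,1]$ such that it is represented by $u(A)=\sum_h A(h)u(h)$, where
$$u(\varepsilon)=0,\qquad u(t\cdot h)=r(t)+\gamma(t)u(h).$$

Boundedness is automatic when $\mathcal T$ is finite. If $A$ is the distribution of a policy's first $n$ transitions, then $u(A)$ is its expected $n$-step return. A Markov reward therefore gives the reward hypothesis for policies in the sense of Bowling et al.

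Let $\gamma(h)$ be the product of the discounts along $h$, and let $\gamma(C)$ be its expectation under $C$. Then
$$u(C\cdot A)=u(C)+\gamma(C)\,u(A).\tag{1}$$

## 3. Rationality Axioms

We keep the two axioms that make a preference an ordering.

**Axiom 1 (Completeness).** Any $A,B\in\Delta$ satisfy $A\succsim B$ or $B\succsim A$.

**Axiom 2 (Transitivity).** If $A\succsim B$ and $B\succsim C$, then $A\succsim C$.

The existing theorem uses three more, each quantified over all lotteries and transitions.

- *Independence.* For $p\in(0,1)$, $A\succsim B$ if and only if $pA+(1-p)C\succsim pB+(1-p)C$.
- *Continuity.* If $A\succsim B\succsim C$, then $B\sim pA+(1-p)C$ for some $p\in[0,1]$.
- *Temporal $\gamma$-Indifference.* $\dfrac{t\cdot A+\gamma(t)B}{1+\gamma(t)}\sim\dfrac{t\cdot B+\gamma(t)A}{1+\gamma(t)}$.

**Theorem 3.1 (Bowling et al., 2023).** *Let $\mathcal T$ be finite. A relation on $\Delta$ has a Markov reward with discount $\gamma$ if and only if it satisfies these five axioms.*

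Without Independence, we need a continuity axiom that compares lotteries in all directions. Define
$$\|A-B\|=\sum_h(1+|h|)\,|A(h)-B(h)|.$$
The weight on length allows a rare but very long history to matter, as it does for total reward.

**Axiom 3 (Uniform Continuity).** If $A\succ B$, there is $\eta>0$ such that $\|C-D\|\ge\eta$ whenever $C\succsim A$ and $B\succsim D$.

The axiom says that a fixed gap in desirability cannot be crossed by arbitrarily small changes in probability.

## 4. A New Axiom: Delay Invariance

Independence concerns a plan that, with probability $1-p$, is *replaced* by $C$. Our axiom concerns a plan that, with probability $1-p$, is *postponed* until $C$ has happened.

**Axiom 4 (Delay Invariance).** For all $A,B,C\in\Delta$ and $p\in(0,1)$,
$$A\succsim B\iff pA+(1-p)\,C\cdot A\ \succsim\ pB+(1-p)\,C\cdot B.$$

Equivalently, $A\succsim B\iff P\cdot A\succsim P\cdot B$ for all $P\in\Delta^\circ$. The chosen plan is always carried out, and the axiom mentions no discount. It permits terminal transitions, because there is always some chance of no delay.

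**Example 1.** A delivery robot prefers route $A$ to route $B$. It learns that it may be inspected before leaving, independently of its route and of anything that happens on it. Delay Invariance asks that it still prefer $A$.

Our theorem needs either one of two further conditions.

**Definition 2.** A relation has a *two-sided delay* if there exist $A,B,C\in\Delta$ with $C\cdot A\succ A$ and $B\succ C\cdot B$. It satisfies *Null Independence* if Independence holds for the single lottery $C=\varepsilon$.

A two-sided delay is established by just two comparisons. For instance, an uneventful day may be welcome before a punishment and unwelcome before a holiday.

The main result follows. Proofs are in the Appendix.

**Theorem 4.1 (Markov Reward Theorem without Independence).** *For a binary relation on $\Delta$, the following are equivalent.*

1. *It has a Markov reward.*
2. *It satisfies Axioms 1–4, and it has a two-sided delay or satisfies Null Independence.*

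*The reward is unique up to a positive factor. The relation given by $(r,\gamma)$ has a two-sided delay if and only if $r$ and $1-\gamma$ are linearly independent functions on $\mathcal T$.*

Null Independence is therefore needed only for $\gamma\equiv1$ and for rewards proportional to $1-\gamma$. With a constant discount below one, every nonconstant reward is characterized without assuming Independence in any form.

Theorem 4.1 rests on a description of everything that Axioms 1–4 allow.

**Theorem 4.2 (Classification).** *Let $\succsim$ satisfy Axioms 1–3. It satisfies Delay Invariance if and only if it is of at least one of the following types.*

- ***Markov.*** *It has a Markov reward.*
- ***Additive.*** *It is represented on $\Delta^\circ$ by a continuous function $\Theta$ with $\Theta(A\cdot B)=\Theta(A)+\Theta(B)$.*
- ***Ratio.*** *It is represented by $A\mapsto \mathbb E_A[w]/\mathbb E_A[b]$ or by its negative. Here $w:\mathcal T\to[0,1]$ is extended to histories by taking products, and*
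$$b(\varepsilon)=1,\qquad b(h\cdot t)=w(t)\,b(h)+c(t)$$
*for a bounded function $c\ge1-w$ on $\mathcal T$.*

*Additive and ratio preferences have no two-sided delay.*

An additive preference ignores order: by continuity, $A\cdot B\sim B\cdot A$ for all lotteries. We do not parameterize this type further. A ratio preference regards all delays as weakly harmful, or all as weakly helpful.

## 5. Goals over Infinite Histories

For a continuing agent, it is natural to rank distributions over entire lifetimes. Let $\mathcal T$ be finite and give $\Omega=\mathcal T^{\mathbb N}$ the product topology. Let $\mathcal P(\Omega)$ be its Borel probability measures, with the weak topology.

A relation on $\mathcal P(\Omega)$ is *weakly continuous* if the sets $\{\nu:\nu\succsim\mu\}$ and $\{\nu:\mu\succsim\nu\}$ are closed for every $\mu$. Delay Invariance reads as before, with $A,B\in\mathcal P(\Omega)$ and $C\in\Delta$.

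**Theorem 5.1.** *A relation on $\mathcal P(\Omega)$ is complete, transitive, weakly continuous and delay invariant if and only if there are $r:\mathcal T\to\mathbb R$ and $\gamma:\mathcal T\to[0,1)$ such that it is represented by*
$$\mu\mapsto\mathbb E_\mu\Big[\sum_{i\ge1}r(t_i)\prod_{j<i}\gamma(t_j)\Big].$$

Consequently, every weakly continuous objective that violates Independence has a comparison that some random delay changes.

## 6. History and Related Work

### 6.1 Axioms for Reward

Transition-dependent discounting in reinforcement learning follows White (2017). The axiomatizations of Pitis (2019), Shakerinava & Ravanbakhsh (2022), Bowling et al. (2023) and Shakerinava et al. (2025) all assume Independence. The Memoryless axiom of Shakerinava & Ravanbakhsh, $A\succsim B\iff t\cdot A\succsim t\cdot B$, is the deterministic counterpart of Axiom 4. Frisch et al. (2026) compare risk measures for Markov decision processes against many axioms and single out Independence as controversial.

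### 6.2 Stationarity in Economics

Stationarity originates with Koopmans (1960). Epstein (1983) combined it with the vNM axioms to obtain the functional form in Theorem 5.1. For finitely many transitions, our theorem derives that form without his expected utility assumption.

The idea of invariance under an independent random delay comes from Mu et al. (2024). They study a prize received at a random time and obtain additive statistics of that time. Our additive type is the analogue of their family.

Kochov (2015) used stationarity to characterize maxmin expected utility. Bastianello & Faro (2019) and Bastianello & Vergopoulos (2026) used it to characterize discounted subjective expected utility. Bastianello & Faro observe that their stationarity axiom plays the role of Independence. That axiom inserts, at any date, an outcome that may be correlated with the continuation, and they also assume time separability and statewise monotonicity. Our delay is independent of the plan and occurs only at the start. We assume neither separability nor monotonicity.

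Ratio preferences are a form of weighted utility (Chew, 1983). Our proof is guided by the theory of Lie subalgebras of codimension one (Hofmann, 1965), although we prove the algebraic facts we need directly. It also borrows Ore's method of common multiples and a standard smoothing estimate from Poisson approximation.

## 7. Challenges to the Axioms

Three natural weakenings of Theorem 4.1 are false. Let $\mathcal T=\{s,t\}$, and let $G$ be the return for $r(s)=1$, $r(t)=-1$ and $\gamma\equiv\frac12$. Any preference that ranks histories by $G$ has a two-sided delay, since prepending $s\cdot t$ improves $t$ and worsens $s$.

### 7.1 Deterministic Delays

Let $V(A)=\mathbb E\min\{G(h),G(h')\}$, where $h,h'$ are independent draws from $A$. This function is Lipschitz, and $V(x\cdot A)=r(x)+\frac12V(A)$ for $x\in\mathcal T$. So Axioms 1–3 and the Memoryless axiom hold.

With $p=1/\sqrt2$, the lottery $D=ps+(1-p)t$ is indifferent to $\varepsilon$. However,
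$$V(\tfrac12D+\tfrac12s)=\tfrac{\sqrt2}{2}-\tfrac14\ne\tfrac14=V(\tfrac12\varepsilon+\tfrac12s).$$
Independence fails, so the delay in Axiom 4 must be random.

### 7.2 Ordinary Continuity

Let $\tilde A$ be $A$ reweighted by $2^{-|h|}$ and normalized, and put $V(A)=\mathbb E_{\tilde A}[G]$. Reweighting commutes with concatenation and preserves $\Delta^\circ$, so (1) gives Delay Invariance. The function $V$ is continuous, so vNM Continuity holds.

The lottery $D=\frac12s+\frac12t$ is indifferent to $\varepsilon$, yet their equal mixtures with $s$ have values $\frac12$ and $\frac13$. Thus the uniformity in Axiom 3 cannot be dropped.

### 7.3 The Side Condition

Let $V(A)=A(\varepsilon)\,\mathbb E_A[2^{-|h|}]$. It is Lipschitz and multiplicative, so Axioms 1–4 hold. It even satisfies Temporal $\gamma$-Indifference with $\gamma\equiv0$.

We have $t\sim t\cdot t$, while their equal mixtures with $\varepsilon$ have values $\frac38$ and $\frac5{16}$. A side condition is therefore necessary on finite histories.

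## 8. Conclusion

The expectation in the reward hypothesis can be derived from an attitude toward time. A complete, transitive and uniformly continuous goal that is unaffected by random delays has a Markov reward, unless it ignores the order of events or judges all delays in the same direction. For weakly continuous goals over infinite histories, both exceptions disappear.

---

# Appendix

## A. Proof of the Classification Theorem

Delays act on utility values by monotone maps. We show that a linear functional determines the direction in which a small delay moves a value. If this functional vanishes on commutators, the preference is additive. Otherwise it yields a representation by $2\times2$ matrices, which we show to be triangular.

We use Debreu's theorem (1964): a complete and transitive relation with closed upper and lower contour sets on a second countable space has a continuous representation.

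We also use two standard facts about Banach algebras. The Lie product formula states that $(e^{X/n}e^{Y/n})^n\to e^{X+Y}$. The Baker–Campbell–Hausdorff formula states that, for small $X$ and $Y$, the element $\log(e^Xe^Y)-X-Y$ is a convergent sum of commutators.

### A.1 The Action of Delays

Let $\mathfrak B$ be the space of functions $X:\mathcal H\to\mathbb R$ with $\|X\|=\sum_h(1+|h|)|X(h)|<\infty$. With the product
$$(XY)(k)=\sum_{g\cdot h=k}X(g)Y(h),$$
it is a Banach algebra whose unit $1$ is the point mass at $\varepsilon$. On lotteries this product is concatenation. Inequalities and $|X|$ are pointwise, and $[X,Y]=XY-YX$.

Let $\mathfrak B_+$ be the set of nonzero $X\ge0$, and let $\bar\Delta$ be the probability distributions in $\mathfrak B$. The set $\Delta^\circ$ is convex and dense in $\bar\Delta$.

**Lemma A.1.** *If two continuous real functions on a connected metric space induce the same ordering on a dense subset, they induce the same ordering everywhere.*

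*Proof.* Call them $V$ and $u$, and suppose $V(A)>V(B)$. The range of $V$ is an interval, so the dense subset contains $C,D$ with $V(A)>V(C)>V(D)>V(B)$. Approximating $A$ and $B$ from that subset gives $u(A)\ge u(C)>u(D)\ge u(B)$. The converse is symmetric. ∎

**Lemma A.2.** *Axioms 1–3 hold if and only if $\succsim$ has a uniformly continuous representation.*

*Proof.* Such a representation clearly gives the axioms. Conversely, Axiom 3 makes the contour sets closed, so Debreu's theorem gives a continuous representation $V$. Composing with $\arctan$, we may assume its range is a bounded interval.

Given $\kappa>0$, choose finitely many values in the range so that every subinterval of length $\kappa$ contains two of them. Apply Axiom 3 to lotteries attaining each consecutive pair, and let $\eta$ be the least constant obtained. Then $V(C)-V(D)\ge\kappa$ implies $\|C-D\|\ge\eta$. ∎

Through Section A.5, assume Axioms 1–4. Total indifference has the Markov reward $r=0$, so take a nonconstant, uniformly continuous representation $V$. It extends uniformly continuously to $\bar\Delta$. Extend it to $\mathfrak B_+$ by normalizing total mass. Let $I=V(\bar\Delta)$, which is an interval, and let $v_0=V(1)$.

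For $P\in\Delta^\circ$, Axiom 4 and Lemma A.1 show that $A\mapsto V(PA)$ and $V$ order $\bar\Delta$ identically. Taking limits, $V(A)\ge V(B)$ implies $V(PA)\ge V(PB)$ for every $P\in\mathfrak B_+$. Hence
$$f_P(V(A))=V(PA)$$
defines a nondecreasing map $f_P:I\to I$. These maps satisfy $f_{PQ}=f_P\circ f_Q$ and $f_{aP}=f_P$ for $a>0$.

Each $f_P$ is continuous, because it is monotone and its range $V(P\bar\Delta)$ is an interval. Also $f_P(v)$ is continuous in $P$. By monotonicity, it is jointly continuous in $(P,v)$.

Call $P\in\mathfrak B_+$ *strict* if $f_P$ is injective. Positive multiples of elements of $\Delta^\circ$ are strict.

For $M\ge0$ with $\|M\|<1$, put $R_M=(1-M)^{-1}=\sum_{n\ge0}M^n$. Multiplying by $R_M$ can make a signed element positive:
$$M\ge|W-1|\quad\Longrightarrow\quad R_MW=1+R_M(M+W-1)\in\mathfrak B_+.\tag{2}$$

**Lemma A.3.** *Every $P\in\mathfrak B_+$ with $\|P-1\|<\frac12$ is strict. So is $e^X$ for every $X\ge0$.*

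*Proof.* We first show that $R_M$ is strict. Choose finitely supported $M_n\to M$ with $0\le M_n\le M$. For large $n$ we have $R_M=P_nQ_n$, where
$$P_n=1+M_n+\dots+M_n^{n-1},\qquad Q_n=(1-M_n^n)^{-1}\big(1-(M-M_n)R_{M_n}\big)^{-1}.$$
Here $P_n$ is strict, $Q_n\in\mathfrak B_+$, and $Q_n\to1$. If $f_{R_M}(v)=f_{R_M}(v')$, then $f_{Q_n}(v)=f_{Q_n}(v')$, and in the limit $v=v'$.

If $\|P-1\|<\frac12$, then $M=|P^{-1}-1|$ has norm below one. By (2), $f_{R_M}=f_{R_MP^{-1}}\circ f_P$, so $f_P$ is injective. Finally, $e^X=(e^{X/n})^n$. ∎

### A.2 Small Delays Are Ranked Linearly

**Lemma A.4.** *For each $v\in I$ there is a continuous linear functional $\ell_v$ on $\mathfrak B$ with the following properties.*

1. *For $P,Q\in\mathfrak B_+$ in a neighborhood of $1$ that does not depend on $v$,*
$$\operatorname{sgn}\big(f_Q(v)-f_P(v)\big)=\operatorname{sgn}\ell_v\big(\log(P^{-1}Q)\big).\tag{3}$$
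2. *The kernel of $\ell_v$ contains $1$ and is closed under commutators.*
3. *For each strict $A$ there is $k>0$ such that*
$$\ell_{f_A(v)}(AZ)=k\,\ell_v(ZA)\qquad\text{for all }Z\in\mathfrak B.\tag{4}$$

*Proof.* **A sign for signed elements.** Let $\mathcal N=\{W:\|W-1\|<\frac1{100}\}$. Call $P$ *admissible* for $W\in\mathcal N$ if $P,PW\in\mathfrak B_+$ and $\|P-1\|\le\frac1{20}$. By (2), $R_{|W-1|}$ is admissible. For admissible $P$, define
$$s(W)=\operatorname{sgn}\big(f_{PW}(v)-f_P(v)\big).$$

To see that the choice of $P$ is irrelevant, let $P'$ also be admissible. Put $M=|P^{-1}-1|+|P'^{-1}-1|$, so that $\|M\|\le\frac2{19}$. The element $R_MP^{-1}$ lies in $\mathfrak B_+$ and is within $\frac3{17}$ of $1$, so it is strict. Applying its map shows that the sign defined by $P$ equals $\operatorname{sgn}(f_{R_MW}(v)-f_{R_M}(v))$. The same holds for $P'$.

Since $R_{|W-1|}$ is continuous in $W$, the sets $\{s>0\}$ and $\{s<0\}$ are open.

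**Products.** Suppose $W,W',WW'\in\mathcal N$, and let $R=R_{|W-1|+|WW'-1|}$. Then $R$ is admissible for $W$ and $WW'$, and $RW$ is admissible for $W'$. In the identity
$$f_{RWW'}(v)-f_R(v)=\big(f_{RWW'}(v)-f_{RW}(v)\big)+\big(f_{RW}(v)-f_R(v)\big),$$
the three differences have signs $s(WW')$, $s(W')$ and $s(W)$. Thus, if $s(W),s(W')\ge0$, then $s(WW')\ge0$, with strict inequality if either factor has positive sign. The same holds with signs reversed. In particular, $s(W^{-1})=-s(W)$ when both are defined.

**Exponentials.** Fix $Z$ and consider $\tau>0$ with $\tau\|Z\|<\frac1{200}$. The product rule gives $s(e^{\tau Z})=s(e^{\tau Z/n})$. The sign is therefore constant on each class of $\tau$ with rational ratios, and each class is dense. If the sign is nonzero anywhere, it takes that value on an open interval, hence on every class. So $\bar s(Z)=s(e^{\tau Z})$ does not depend on $\tau$, and $\bar s(-Z)=-\bar s(Z)$.

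The set $\mathcal C=\{\bar s\ge0\}$ is a closed cone with $\mathcal C\cup-\mathcal C=\mathfrak B$. It is closed under addition, by the product rule and the Lie product formula.

If $\mathcal C=\mathfrak B$, then $\bar s=0$ and we put $\ell_v=0$. Otherwise the Hahn–Banach theorem gives a continuous $\ell_v\ne0$ that is nonnegative on $\mathcal C$. If $\ell_v(Z)>0$, then $-Z\notin\mathcal C$, so $Z\in\mathcal C$. By closedness, $\mathcal C=\{\ell_v\ge0\}$. In both cases, $\bar s=\operatorname{sgn}\ell_v$.

**The three properties.** For property 1, note that $P$ is admissible for $P^{-1}Q$.

For property 2, $\ell_v(1)=0$ because $f_{aP}=f_P$. Let $X,Y\in\ker\ell_v$. For small real $a$ and $b\neq0$, the element
$$e^{aX}e^{bY}e^{-aX}=\exp(b\,e^{aX}Ye^{-aX})$$
has sign zero. Hence $\ell_v(e^{aX}Ye^{-aX})=0$. Differentiating at $a=0$ gives $\ell_v([X,Y])=0$.

For property 3, let $Z$ be small and put $Y=\sum_{n\ge1}Z(AZ)^{n-1}/n!$. Then $e^{AZ}=1+AY$ and $e^{ZA}=1+YA$. Define
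$$P=R_{A|Y|},\quad Q=Pe^{AZ},\qquad P'=R_{|Y|A},\quad Q'=P'e^{ZA}.$$
All four are near $1$ and lie in $\mathfrak B_+$ by (2). They satisfy $PA=AP'$ and $QA=AQ'$. Since $A$ is strict, $f_Q(f_A(v))-f_P(f_A(v))$ has the sign of $f_{Q'}(v)-f_{P'}(v)$. By (3), the two linear functionals of $Z$ in (4) have the same sign everywhere, so they differ by a positive factor. ∎

### A.3 The Functionals Are Nonzero and Conjugate

Let $J=\{v\in I:\ell_v\ne0\}$.

**Lemma A.5.** *The set $J$ is an interval containing $V(\Delta^\circ)$, and $f_A(J)\subseteq J$ for strict $A$.*

*Proof.* We first show that a point $v\notin J$ is fixed by every $f_A$. By (3) and iteration, it is fixed by $f_{e^X}$ for all $X\ge0$. Given $A\in\bar\Delta$ and $\tau>0$, consider the distributions
$$U_\tau=e^{\tau(A-1)}e^{(A^2-1)/2},\qquad U'_\tau=e^{(\tau+2)(A-1)}.$$
The maps of both fix $v$.

The function $ze^{(z^2-1)/2}-e^{2(z-1)}$ vanishes to third order at $z=1$, so it equals $(z-1)^3E(z)$ with $E$ entire. Thus
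$$AU_\tau-U'_\tau=q_\tau(A)E(A),\qquad q_\tau(z)=(z-1)^3e^{\tau(z-1)}.$$

Write $|q|_1$ for the sum of the absolute coefficients of a power series. This norm is submultiplicative. If $N$ is Poisson with mean $\tau$, then
$$|(z-1)e^{\tau(z-1)}|_1=\mathbb E|N/\tau-1|\le\tau^{-1/2}.$$
Splitting the exponential into $j$ equal factors gives $|(z-1)^je^{\tau(z-1)}|_1\le(j/\tau)^{j/2}$. Hence $|q_\tau|_1+|q_\tau'|_1=O(\tau^{-1/2})$, where $q'_\tau$ is the derivative in $z$.

Since $\|A^n\|=1+n(\|A\|-1)\le(1+n)\|A\|$, we obtain
$$\|q_\tau(A)\|\le\|A\|\big(|q_\tau|_1+|q'_\tau|_1\big)\longrightarrow0\qquad(\tau\to\infty).$$

Choose $B\in\bar\Delta$ with $V(B)=v$. The distributions $AU_\tau B$ and $U'_\tau B$ have values $f_A(v)$ and $v$, and their distance tends to zero. Uniform continuity gives $f_A(v)=v$.

Since $f_A(v_0)=V(A)$ is not constant in $A$, we have $v_0\in J$. Next, let $A$ be strict and suppose $f_A(v)\notin J$. Then $f_A(f_A(v))=f_A(v)$, so $v=f_A(v)\notin J$. This proves invariance.

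It follows that $J$ contains $V(\Delta^\circ)$. That set is a dense subinterval of $I$, so $J$ is an interval. ∎

Write $\ell=\ell_{v_0}$.

**Lemma A.6.** *Each point of $J$ has a neighborhood in $J$ that is parameterized homeomorphically by $\tau\mapsto f_{e^{\tau X}}(y)$, $\tau\in[0,1]$, for some $X\ge0$ and $y\in J$ with $\ell_y(X)\ne0$. Moreover, for each $v\in J$ there are $k>0$ and an invertible $U\in\mathfrak B$ such that*
$$\ell_v(Z)=k\,\ell(U^{-1}ZU)\qquad\text{for all }Z.\tag{5}$$

*Proof.* Given $v\in J$, choose a small $X\ge0$ with $\ell_v(X)\ne0$. Suppose $\ell_v(X)>0$, the other case being symmetric. Put $\varphi_\tau=f_{e^{\tau X}}$. By (3), $\varphi_1(v)>v$.

If $v=\min J$, take $y=v$. Otherwise take $y<v$ in $J$ so close that $\varphi_1(y)>v$. By (3), $\ell_y(X)>0$ and $\varphi_\tau(y)>y$ for $0<\tau\le1$. The maps $\varphi_\tau$ are strictly increasing and form a semigroup, so $\tau\mapsto\varphi_\tau(y)$ is strictly increasing. Its range is the required neighborhood.

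On this neighborhood, (4) shows that $\ell_{\varphi_\tau(y)}$ is a positive multiple of $Z\mapsto\ell_y(e^{-\tau X}Ze^{\tau X})$. The class of $\ell_v$ under conjugation and positive scaling is thus locally constant on the interval $J$, and hence constant. ∎

### A.4 The Commutative Case

**Lemma A.7.** *If $\ell$ vanishes on all commutators, the preference is additive.*

*Proof.* By (5), every $\ell_v$ with $v\in J$ is a positive multiple of $\ell$. Reversing the preference if necessary, choose $X\ge0$ with $\ell(X)=1$, and put $\varphi_\tau=f_{e^{\tau X}}$.

For $v\in J$, the path $\tau\mapsto\varphi_\tau(v)$ is continuous and strictly increasing. It reaches every larger point of $J$, since otherwise its limit would be a fixed point of $\varphi_1$ in $J$. Signed travel time from $v_0$ therefore defines a continuous, strictly increasing $\theta:J\to\mathbb R$ with
$$\theta(v_0)=0,\qquad\theta(\varphi_\tau(v))=\theta(v)+\tau.$$

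Take $A\in\Delta^\circ$ with $a=\ell(A)\ne0$, and put $\psi_\tau=f_{e^{\tau A}}$. For small $\tau>0$, the Baker–Campbell–Hausdorff formula gives $\ell(\log(e^{-a\tau X}e^{\tau A}))=0$. By (3), on $J$ we have $\psi_\tau=\varphi_{a\tau}$ if $a>0$, and $\varphi_{-a\tau}\circ\psi_\tau=\mathrm{id}$ if $a<0$. In both cases
$$\theta(\psi_\tau(v))=\theta(v)+a\tau,$$
and iteration extends this to all $\tau\ge0$. In particular, any two points of $J$ lie on a common orbit of $\psi$.

The map $f_A$ commutes with $\psi_\tau$. Hence $\theta\circ f_A-\theta$ is constant along orbits, and so constant on $J$. Its value at $v_0$ is $\theta(V(A))$.

Thus $\Theta=\theta\circ V$ satisfies $\Theta(AB)=\Theta(A)+\Theta(B)$ for $A,B\in\Delta^\circ$ with $\ell(A)\ne0$. Such $A$ are dense in $\Delta^\circ$, and continuity removes the restriction. ∎

### A.5 The Noncommutative Case

Assume now that $\ell$ does not vanish on all commutators.

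**Lemma A.8.** *There are a continuous unital algebra homomorphism $\rho:\mathfrak B\to\mathbb R^{2\times2}$ with noncommutative image, and a vector $x_0\in\mathbb R^2$, such that $\ell(Z)=\det(\rho(Z)x_0,x_0)$.*

*Proof.* Let $K=\ker\ell$, and choose $Z_0$ with $\ell(Z_0)=1$. For $X\in K$, put $m(X)=\ell([X,Z_0])$. Since $K$ is closed under commutators,
$$\ell([X,Y])=m(X)\ell(Y)\qquad(X\in K,\ Y\in\mathfrak B).$$
Our assumption forces $m\ne0$.

Taking $Y=X^2$ gives $m(X)\ell(X^2)=0$. Hence $\ell(X^2)=0$ on the dense subset $\{m\ne0\}$ of $K$, and so on all of $K$. By polarization, $XY+YX\in K$ for $X,Y\in K$. Since also $XY-YX\in K$, the space $K$ is closed under products.

It follows that the left ideal $L=\{X:\ell(YX)=0\text{ for all }Y\}$ is the kernel of the continuous map
$$X\mapsto(\ell(X),\ell(Z_0X))\in\mathbb R^2.$$
This map is onto, as its values at $1$ and $Z_0$ show. Let $\rho$ be left multiplication on $\mathfrak B/L\cong\mathbb R^2$, and let $x_0=(0,1)$ be the class of $1$. The formula for $\ell$ follows. If the image of $\rho$ were commutative, $\ell$ would vanish on commutators. ∎

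Let $\mathcal M=\rho(\mathfrak B)$. A noncommutative unital algebra has dimension at least three, so $\dim\mathcal M\ge3$. For $x\in\mathbb R^2$, put $\ell^x(Z)=\det(\rho(Z)x,x)$.

**Lemma A.9.** *For each $v\in J$ there is a unique line $\xi(v)=\mathbb Rx$ such that $\ell_v$ is a multiple of $\ell^x$. The map $\xi$ from $J$ to the projective line is continuous and locally injective. For every $A\in\Delta^\circ$, we have $\det\rho(A)>0$ and*
$$\xi(f_A(v))=\rho(A)\,\xi(v).\tag{6}$$

*Proof.* For matrices $S$ and $M$, with $S$ invertible,
$$\det(S^{-1}MSx,x)=\det(MSx,Sx)/\det S.\tag{7}$$
Together with (5), this gives existence.

Suppose two independent vectors both qualified. In the basis they form, every $M\in\mathcal M$ would satisfy $M_{12}=kM_{21}$ for a fixed $k\ne0$. By dimension, $\mathcal M$ would be the whole space of such matrices. That space contains $\operatorname{diag}(1,0)$ but is not closed under multiplication by it. This proves uniqueness.

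Let $A$ be strict with $S=\rho(A)$ invertible, and let $x,x'$ span $\xi(v),\xi(f_A(v))$. As $Z$ varies, $M=S\rho(Z)$ ranges over $\mathcal M$. By (4), the functionals $\det(Mx',x')$ and $\det(S^{-1}MSx,x)$ of $M$ differ by a nonzero factor. Identity (7) and uniqueness give (6) for such $A$.

In the parameterization of Lemma A.6, the map $\xi$ is therefore $\tau\mapsto e^{\tau\rho(X)}\xi(y)$. This is continuous. Its angular velocity never vanishes, because $\ell_y(X)\ne0$ says that $\xi(y)$ is not an eigenline of $\rho(X)$. So $\xi$ is locally injective.

It remains to show that $\rho(A)$ is invertible for $A\in\Delta^\circ$. Let $C$ be a positive multiple of an element of $\Delta^\circ$, with $\rho(C)$ invertible. For all small $\eta>0$, the element $A+\eta C$ is strict and has invertible image, so
$$\xi(f_A(v))=\lim_{\eta\downarrow0}\rho(A+\eta C)\,\xi(v).$$

If $\rho(A)$ had rank one, this limit would be its image whenever $\xi(v)\ne\ker\rho(A)$. Then $\xi\circ f_A$ would be constant on an open interval, contradicting local injectivity.

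If $\rho(A)=0$, then $\rho(C)\xi(v)$ would not depend on $C$. Taking $C=1$ and $C=1+ah$ for small $a>0$ shows that $\xi(v)$ would be invariant under every $\rho(h)$. This gives $\ell_v=0$, again a contradiction.

Thus $\det\rho$ has no zero on the convex set $\Delta^\circ$. It is positive there because $\det\rho(1)=1$. ∎

**Lemma A.10.** *The matrices in $\mathcal M$ have a common invariant line.*

*Proof.* For $X\in\Delta$, the eigenvalues of $\rho(X)$ lie in $[0,\infty)$. Indeed, any other eigenvalue $z$ has a positive power with $\operatorname{Re}z^n\le0$. Then
$$X^{2n}-2\operatorname{Re}(z^n)X^n+|z|^{2n}$$
is a positive multiple of an element of $\Delta^\circ$ with singular image, contrary to Lemma A.9.

Some such $\rho(X)$ has distinct eigenvalues. Otherwise the quadratic form $\operatorname{tr}^2-4\det$ would vanish on the convex cone generated by $\rho(\Delta)$, and hence on its span $\mathcal M$. On traceless matrices this form has signature $(2,1)$. The traceless part of $\mathcal M$ would then have dimension at most one, contradicting $\dim\mathcal M\ge3$.

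Let $\mathcal K$ be the closure of $\rho(\mathfrak B_+)$. It is a cone closed under sums and products, and $\det\ge0$ on it. Normalized powers of the matrix just found converge to a rank-one matrix $\Pi=xy^{\mathsf T}\in\mathcal K$. For $M,N\in\mathcal K$,
$$0\le\det(\Pi+M\Pi N)=\det(x,Mx)\det(y,N^{\mathsf T}y),$$
$$0\le\det(M\Pi+\Pi N)=-\det(x,Mx)\det(y,N^{\mathsf T}y).$$
So the product vanishes for all $M$ and $N$, and one of its factors vanishes identically. Either $\mathbb Rx$ or $y^\perp$ is therefore invariant. ∎

**Lemma A.11.** *The preference is of Markov or ratio type.*

*Proof.* No $\xi(v)$ equals the invariant line, because $\ell_v\ne0$ on $J$. Choose a basis whose first vector spans that line and whose second is $x_0$. Then
$$\rho(X)=\begin{pmatrix}\alpha(X)&\beta(X)\\0&w(X)\end{pmatrix}.$$
The continuous linear functionals $\alpha$ and $w$ are multiplicative, and
$$\beta(1)=0,\qquad\beta(XY)=\alpha(X)\beta(Y)+\beta(X)w(Y).\tag{8}$$

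Both $\alpha$ and $w$ equal one at $1$ and have no zero on $\Delta^\circ$. So they are positive on $\Delta^\circ$ and nonnegative on $\Delta$. Since $\|t^n\|=1+n$, continuity forces $\alpha(t),w(t)\le1$. Continuity also makes $\beta$ bounded on $\mathcal T$.

Write $\xi(v)=\mathbb R\,(g(v),1)$. The function $g$ is continuous and locally injective on an interval, so it is strictly monotone. Changing the sign of the first basis vector if necessary, assume it increases. By (6), $g(V(A))=\beta(A)/w(A)$ for $A\in\Delta^\circ$. Hence $\beta/w$ represents $\succsim$ on $\Delta^\circ$.

We claim that
$$\kappa:=\inf_{A\in\Delta}\big(|\beta(A)|+w(A)\big)>0.\tag{9}$$
Suppose instead that $\beta(A_n),w(A_n)\to0$. Choose $C_1\succ C_2\succ C_3\succ C_4$ in $\Delta^\circ$. For any fixed $\eta\in(0,1)$ and all large $n$, the representation gives
$$(1-\eta)A_n+\eta C_1\succsim C_2,\qquad C_3\succsim(1-\eta)A_n+\eta C_4.$$
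The two mixtures are at distance $\eta\|C_1-C_4\|$. As $\eta$ is arbitrary, this contradicts Axiom 3.

**Case 1: $w(t)=1$ for every $t$.** Then $\beta$ represents $\succsim$ on $\Delta^\circ$, and on $\Delta$ by Lemma A.1. Equation (8) reads $\beta(t\cdot h)=\beta(t)+\alpha(t)\beta(h)$. This is a Markov reward with $r=\beta$ and $\gamma=\alpha$.

**Case 2: $w(s)<1$ for some $s$.** If $\alpha(t)<1$ for some $t$, both eigenvalues of $\rho(s\cdot t)$ lie in $[0,1)$. Its powers then tend to zero, contradicting (9). So $\alpha=1$ on $\Delta$.

For $C\in\Delta$ with $w(C)<1$, equation (8) gives $\beta(C^n)\to\beta(C)/(1-w(C))$, while $w(C^n)\to0$. By (9),
$$|\beta(C)|\ge\kappa(1-w(C))>0.$$
These $C$ form a convex, dense subset of $\Delta$, and $\beta$ must have one sign on it. Replace $\beta$ by whichever of $\pm\beta/\kappa$ gives $\beta\ge1-w$ on $\Delta$. This preserves or reverses the ordering given by $\beta/w$.

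Put $b=\beta+w\ge1$ and $c(t)=\beta(t)$. By (8), $b(\varepsilon)=1$ and $b(h\cdot t)=w(t)b(h)+c(t)$. On $\Delta^\circ$, the ratio $w/b=(1+\beta/w)^{-1}$ is strictly decreasing in $\beta/w$. By Lemma A.1, either $w/b$ or its negative represents $\succsim$ on $\Delta$. ∎

### A.6 Completing the Classification

*Proof of Theorem 4.2.* Lemmas A.7 and A.11 show that Delay Invariance gives one of the three types. We check the converse and the final assertion.

**Markov.** For $P\in\Delta^\circ$ we have $\gamma(P)\ge P(\varepsilon)>0$. Delay Invariance follows from (1).

**Additive.** Let $V$ be a continuous representation on $\Delta$, and let $P\in\Delta^\circ$. The functions $A\mapsto V(PA)$ and $V$ order $\Delta^\circ$ identically, so Lemma A.1 gives Delay Invariance. The three lotteries in a two-sided delay could be perturbed into $\Delta^\circ$. That would give both $\Theta(C)>0$ and $\Theta(C)<0$, which is impossible.

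**Ratio.** Extend $w$ and $b$ by expectation. Induction on histories gives $b\ge1$ and $b(CA)=b(A)+(b(C)-1)w(A)$. Thus $q=w/b$ satisfies
$$q(CA)=\frac{w(C)\,q(A)}{1+(b(C)-1)\,q(A)}.$$
For $C\in\Delta^\circ$ this is strictly increasing in $q(A)\ge0$, which gives Delay Invariance. For every $C$ it is at most $q(A)$, so neither $q$ nor $-q$ has a two-sided delay. ∎

## B. Proof of the Main Theorem

*Proof of Theorem 4.1.* **(1 ⇒ 2).** We have $|u(h)|\le|h|\sup|r|$, so $u$ is Lipschitz and Axioms 1–3 hold. Equation (1) gives Axiom 4, and linearity gives Null Independence.

**(2 ⇒ 1).** If there is a two-sided delay, apply Theorem 4.2. Otherwise Null Independence holds, and we may assume the preference is not total indifference.

Let $\ell=\ell_{v_0}$ be as in Appendix A. It vanishes at $1$ and is nonzero by Lemma A.5, so it is nonconstant on $\Delta$. For $A,B\in\Delta$ and small $p>0$, equation (3) shows that $V(1+pA)-V(1+pB)$ has the sign of
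$$\ell\big(\log((1+pB)^{-1}(1+pA))\big)=p\,\ell(A-B)+O(p^2).$$
By Null Independence, $\ell(A)>\ell(B)$ implies $A\succ B$.

Suppose $\ell(A)=\ell(B)$, and choose $C\in\Delta$ with $\ell(C)\ne\ell(A)$. If $\ell(C)$ is larger, then $(1-\eta)A+\eta C\succ B$ and $(1-\eta)B+\eta C\succ A$ for $\eta\in(0,1)$. If it is smaller, both preferences reverse. Letting $\eta\to0$ gives $A\sim B$ in either case. So $u=\ell$ is a linear representation with $u(\varepsilon)=0$.

By Axiom 4, $A\mapsto p\,u(A)+(1-p)\,u(t\cdot A)$ is another linear representation. Two such representations differ by a positive affine map. Hence
$$u(t\cdot A)=r(t)+\gamma(t)u(A),$$
where $r(t)=u(t)$ and $p+(1-p)\gamma(t)>0$ for all $p\in(0,1)$. This gives $\gamma(t)\ge0$.

Continuity of $\ell$ makes $r$ bounded. It also shows that $\gamma(t)^nu(h)=u(t^n\cdot h)-u(t^n)$ is $O(n)$. Choosing $h$ with $u(h)\ne0$ gives $\gamma(t)\le1$.

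**Uniqueness.** A linear representation that vanishes at $\varepsilon$ is unique up to a positive factor, and $r(t)=u(t)$.

**Two-sided delays.** By (1),
$$u(C\cdot A)-u(A)=u(C)-(1-\gamma(C))u(A).\tag{10}$$
If $\gamma\equiv1$, this does not depend on $A$. If $r=k(1-\gamma)$, then $u(A)=k(1-\gamma(A))$, and (10) equals $k(1-\gamma(C))\gamma(A)$. In neither case does it take both signs for a fixed $C$.

If $r$ and $1-\gamma$ are linearly independent, choose $s,t$ with $r(s)(1-\gamma(t))\ne r(t)(1-\gamma(s))$. For $p\in(0,1)$, put $C_p=ps+(1-p)t$. Then $\gamma(C_p)<1$, and
$$a(p)=\frac{u(C_p)}{1-\gamma(C_p)}=\lim_{n\to\infty}u(C_p^n)$$
is a nonconstant fractional linear function of $p$, hence strictly monotone. High powers of $C_{1/4}$ and $C_{3/4}$ have utilities on opposite sides of $a(\frac12)$. By (10), $C_{1/2}$ improves one and worsens the other. ∎

## C. Proof for Infinite Histories

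*Proof of Theorem 5.1.* Given $r$ and $\gamma<1$, the infinite return $G$ is continuous on $\Omega$, and
$$\mathbb E_{P\cdot\mu}[G]=u(P)+\gamma(P)\,\mathbb E_\mu[G].$$
The four properties follow.

Conversely, Debreu's theorem gives a continuous representation $\hat V$ on the compact metrizable space $\mathcal P(\Omega)$. If it is constant, take $r=0$ and $\gamma=0$. Otherwise fix $\omega\in\Omega$ and put $V(A)=\hat V(A\cdot\omega)$ for $A\in\Delta$. The measures $A\cdot\omega$ are dense in $\mathcal P(\Omega)$.

By compactness, $\hat V$ is uniformly continuous in the Prokhorov metric, which is bounded by total variation distance. So $V$ is uniformly continuous on $\Delta$. It also inherits Delay Invariance.

**A two-sided delay exists.** By connectedness and density, choose $A,B\in\Delta$ and $\mu\in\mathcal P(\Omega)$ with $V(A)<\hat V(\mu)<V(B)$. Let $C_n$ be the law of the first $n$ transitions under $\mu$. Both $C_n\cdot A\cdot\omega$ and $C_n\cdot B\cdot\omega$ converge weakly to $\mu$. For large $n$, the delay $C_n$ therefore improves $A$ and worsens $B$.

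Theorem 4.1 now gives a Markov reward $(r,\gamma)$ whose utility $u$ orders $\Delta$ as $V$ does.

**The discounts are below one.** We first show that
$$V(A_n)\to V(A)\quad\Longrightarrow\quad u(A_n)\to u(A).\tag{11}$$
Suppose $u(A_n)\ge u(A)+\eta$ along a subsequence. Mixing produces $B$ with $u(B)=u(A)+\eta$, and then $V(A_n)\ge V(B)>V(A)$, a contradiction. The other direction is symmetric.

The utility $u$ is bounded. Otherwise take histories with $|u(h_n)|\to\infty$, and mix $h_n$ into $\varepsilon$ with weight $1/|u(h_n)|$. These mixtures have $|u|=1$, while their $V$-values tend to $V(\varepsilon)$ by weak continuity. This contradicts (11).

Suppose $\gamma(t)=1$. Boundedness forces $r(t)=0$, so $V(A)=V(t^n\cdot A)\to\hat V(t,t,\dots)$ for every $A$. Then $V$ is constant, a contradiction. Hence $\max_t\gamma(t)<1$, and the infinite return $G$ is continuous.

**The representation extends.** Let $\omega_n$ be the first $n$ transitions of $\omega$. Since $\omega_n\cdot\omega\to\omega$, implication (11) gives
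$$G(\omega)=\lim_nu(\omega_n)=u(\varepsilon)=0.$$
Thus $\mathbb E_{A\cdot\omega}[G]=u(A)$. The continuous functions $\hat V$ and $\mu\mapsto\mathbb E_\mu[G]$ induce the same ordering on a dense subset of $\mathcal P(\Omega)$. By Lemma A.1, they do so everywhere. ∎
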